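\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[square]{natbib}
\usepackage{parskip}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\def\ind{\perp\!\!\!\perp}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Xb}{\mathbf{X}}
\newcommand{\xb}{\mathbf{x}}
\newcommand{\eF}{\epsilon_F}
\newcommand{\KL}{\mathrm{KL}}

\begin{document}
\title{\bf How Many Units Must Be Confounded for a Treatment to Have No Effect? A Sharp Answer via Longest Decreasing Subsequences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The mixture model of Bonvini and Kennedy measures a study's robustness by the proportion of units that must be confounded for the average treatment effect to vanish. We ask what proportion must be confounded for the treatment to affect nobody. The confounded units are left unrestricted, and treatment and outcome may be discrete, continuous or unbounded. We show that, for every distribution with a monotone likelihood ratio, the answer within a covariate stratum is the limit of $1-D_n^2/(4n)$, where $D_n$ is the length of the longest decreasing subsequence of the outcomes sorted by treatment. The convergence has a polynomial rate, uniformly and with no regularity conditions. The same statistic gives a finite-sample, distribution-free sensitivity analysis, which attains the largest possible design sensitivity at all these distributions simultaneously. We also show that the optimal accuracy of a distribution-free bound at smooth densities is $n^{-2/5}$, up to logarithmic factors. Finally, we give closed forms for binary treatments and Gaussian data.
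\end{abstract}

\section{Introduction}
An association between a treatment $A$ and an outcome $Y$ in an observational study may be due entirely to unmeasured confounding. Following \cite{cornfield}, a sensitivity analysis reports how much confounding such an explanation would require. One easily interpreted way to measure the amount is to count the units it affects.

This idea appears in Section 4 of \cite{ros87}, where some matched pairs may be arbitrarily biased, and \cite{wuli} develop it for general matched sets with a binary treatment. \cite{bk} formulate it for a population: a fraction $\epsilon$ of the units is confounded, and treatment is ignorable for the others. They bound the average effect of a binary treatment on a bounded outcome, assuming that membership of the confounded group is conditionally independent of the outcome. \cite{msm} carry the mixture to marginal structural models, with a limit on the strength of confounding. More recently, \cite{duarte} has removed the independence assumption in discrete models by polynomial programming, with closed forms for a binary treatment and outcome. \cite{ma} relate the covariate-free model to confidence intervals with missing data.

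In this paper, we study the smallest proportion $\eF$ of confounded units under which Fisher's hypothesis of no effect on any unit can hold. Within a stratum, $1-\eF$ is the mass of the largest product measure lying below the law of $(A,Y)$. Thus $\eF$ is a nonparametric version of the mixture index of fit of \cite{rcl} for the independence model, and it is defined by a nonconvex, infinite-dimensional program. Our main finding is that, under a monotone likelihood ratio, the value of this program is determined by the longest decreasing subsequence of a sample (Theorems \ref{thm:id} and \ref{thm:sharp}). This yields a confidence bound that is valid in finite samples (Theorem \ref{thm:valid}) and asymptotically sharp. We then find the best rate that any valid bound can achieve (Theorem \ref{thm:rate}).

\cite{dz95} found the limit of the normalized longest monotone subsequence for a regular density. \cite{dz99} bound it from below by keeping only a uniform mixture component, which is also the idea behind our Theorem \ref{thm:valid}. \cite{garcia} use the statistic to test independence. To our knowledge, it has not been observed that the bound from the best product component is sharp under a monotone likelihood ratio, nor has the statistic been used in sensitivity analysis.

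\subsection{Motivation}
Let $S=1$ indicate an unconfounded unit and let $\Xb$ be the covariates. The $X$-mixture model of \cite{bk} assumes $S\ind(A,Y)\mid\Xb$. If the treatment affects nobody, then $A\ind Y\mid\Xb,S=1$, and the assumption extends this independence to every stratum that contains unconfounded units. Hence an association present in all strata, however faint, cannot be explained with any $\epsilon<1$. When the bounds of that model reach zero, they do so because real effects of opposite signs cancel. A skeptic who believes that the treatment does nothing needs a different summary, in which $S$ is unrestricted.

To see how the data can answer this skeptic, ignore covariates and ties, and list the outcomes in order of increasing dose. If $N$ units are unconfounded and the dose has no effect, their outcomes appear in uniformly random order. They therefore contain a decreasing subsequence of length about $2\sqrt N$. Inserting the confounded units, in whatever positions, cannot destroy this subsequence. So if the longest decreasing subsequence of the whole list has length $D_n$, at most about $D_n^2/4$ units are unconfounded. The argument exhibits only about $\sqrt n$ of the observations and looks wasteful. We show that asymptotically it loses nothing.

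\section{The Sensitivity Model}
We observe $n$ iid copies of $(\Xb,A,Y)\in\R^p\times\R\times\R$. Let $Y^a$ be the potential outcome at treatment level $a$, jointly measurable in $a$ and the unit. We always assume the following.

\begin{assumption}[Consistency]
$Y=Y^A$.
\end{assumption}

The model with parameter $\epsilon$ requires a latent $S\in\{0,1\}$ such that
\begin{align}\label{eq:model}
\Pb(S=0)\le\epsilon,\qquad A\ind (Y^a)_{a}\mid \Xb,\,S=1 .
\end{align}
Nothing else is assumed about $S$, and positivity is not imposed in either group. We consider two hypotheses:
\begin{align*}
H_F&:\ a\mapsto Y^a\text{ is constant for every unit},\\
H_\le&:\ a\mapsto Y^a\text{ is nonincreasing for every unit}.
\end{align*}
The second is a bounded null in the sense of \cite{caughey}. Let $\eF$ and $\epsilon_\le$ be the infima of the values of $\epsilon$ for which \eqref{eq:model} and the respective hypothesis are compatible with the observed distribution. Clearly $\epsilon_\le\le\eF$.

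Write $P_\xb$ for the law of $(A,Y)$ given $\Xb=\xb$. For a law $P$ on $\R^2$, let
\[
m(P)=\max\{c:\ c\,\mu\otimes\nu\le P\text{ for some probability measures }\mu,\nu\}.
\]

\begin{lemma}\label{lem:index}
It holds that $\eF=1-\E\{m(P_\Xb)\}$, and the infimum defining $\eF$ is attained.
\end{lemma}

Proofs are in the appendices. Constants $C,c>0$, and those implicit in $\lesssim$, are universal unless stated otherwise.

To evaluate $m$, we use a condition on the observed distribution. We call $P$ totally positive of order two (TP$_2$) if it has a density $p$, with respect to a product of $\sigma$-finite measures, such that
\[
p(a,y')\,p(a',y)\le p(a,y)\,p(a',y')\qquad\text{whenever }a<a',\ y<y' .
\]

\begin{assumption}[Monotone Likelihood Ratio]\label{as:mlr}
$P_\xb$ is TP$_2$ for every $\xb$.
\end{assumption}

This holds if $Y$ follows a one-parameter exponential family whose natural parameter is nondecreasing in $a$. It also holds if $Y$ is a nondecreasing function of $a$ plus log-concave noise \citep{karlin}. In both cases the dependence on $\xb$ and the distribution of the treatment are arbitrary. Assumption \ref{as:mlr} is used for sharpness and never for validity.

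We break ties at random. With $\omega,\omega'$ independent uniform variables and $F_A,F_Y$ the marginal CDFs of $P$, let $\widetilde P$ be the law of
\begin{align}\label{eq:jitter}
\big((1-\omega)F_A(A-)+\omega F_A(A),\ (1-\omega')F_Y(Y-)+\omega' F_Y(Y)\big).
\end{align}
It has uniform margins. A \emph{chain} is a sequence of rectangles $R_k=I_k\times I_k'=[x_{k-1},x_k]\times[y_k,y_{k-1}]$, where $0=x_0\le\dots\le x_K=1$ and $1=y_0\ge\dots\ge y_K=0$. Define
\[
J_K(P)=\max\Big\{\sum_{k=1}^K\sqrt{\widetilde P(R_k)}\ :\ \text{chains with }|I_k|+|I_k'|=2/K\text{ for all }k\Big\}.
\]

\begin{theorem}[Identification]\label{thm:id}
Let $K\ge2$. Every $P$ satisfies $m(P)\le J_K(P)^2$. If $P$ is TP$_2$, then also
\[
J_K(P)^2\le m(P)+C\,\frac{\log K}{K}.
\]
Hence, under Assumption \ref{as:mlr}, $\eF=1-\E\{\lim_K J_K(P_\Xb)^2\}$.
\end{theorem}

Theorem \ref{thm:id} replaces an optimization over pairs of distributions by a longest-path problem. The number of unconfounded units is limited only by the mass available along paths that run against the observed association.

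\begin{remark}
For a positive $C^1$ density $p$ on the unit square, \cite{dz95} show that $D_n/(2\sqrt n)$ converges in probability to $\sup_T\int_0^1\{p(x,T(x))|T'(x)|\}^{1/2}dx$, the supremum being over decreasing $T$. By Theorem \ref{thm:sharp} below, the square of their constant equals $m(P)$ whenever $p$ is also TP$_2$.
\end{remark}

\section{Estimation \& Inference}
\subsection{Proposed Confidence Bound}
Fix a partition of the covariate space into $G$ strata. Let stratum $j$ contain $n_j$ units, and let $D_j$ be the length of the longest decreasing subsequence of their outcomes sorted by treatment, with ties broken at random. Let $L_k$ be the corresponding length for a uniform permutation of size $k$, with $L_0=0$, and put $\Lambda_k(l)=\Pb(L_k\le l)$. With $c_\alpha$ the $(1-\alpha)$-quantile of the $\text{Gamma}(G,1)$ distribution, define
\begin{align}\label{eq:bound}
\widehat\epsilon=1-\frac1n\max\Big\{\sum_{j=1}^Gk_j\ :\ k_j\in\{0,\dots,n_j\},\ -\sum_{j=1}^G\log\Lambda_{k_j}(D_j)\le c_\alpha\Big\}.
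\end{align}
The $D_j$ can be computed in $O(n\log n)$ time, $\Lambda_k$ is known exactly \citep{schensted}, and the maximum is found by dynamic programming over the strata. For continuous covariates, we account for coarsening as follows.

\begin{assumption}[Stratification]\label{as:strata}
For some $\kappa\in[0,1]$, $P_\xb\le e^\kappa P_{\xb'}$ whenever $\xb$ and $\xb'$ lie in the same stratum.
\end{assumption}

\begin{theorem}[Validity]\label{thm:valid}
\begin{enumerate}
\item Suppose $\Xb$ takes $G$ values, which form the strata. Under \eqref{eq:model} and $H_\le$,
\[
\Pb\Big\{\widehat\epsilon\le\frac1n\sum_{i=1}^n(1-S_i)\ \Big|\ (\Xb_i,S_i)_{i\le n}\Big\}\ge1-\alpha .
\]
This remains true if an adversary chooses the treatments and outcomes of the confounded units after seeing the other units.
\item Under Assumption \ref{as:strata}, for any $\alpha'\in(0,1)$,
\[
\Pb\big\{\widehat\epsilon\le\epsilon_\le+\kappa+\sqrt{\log(1/\alpha')/(2n)}\big\}\ge1-\alpha-\alpha' .
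\]
\end{enumerate}
\end{theorem}

In the setting of the first statement, the investigator can report with confidence $1-\alpha$ that either a higher dose raises the outcome for some units, or at least $n\widehat\epsilon$ of the sampled units are confounded.

\subsection{Establishing Sharpness}
\begin{theorem}[Sharpness]\label{thm:sharp}
\begin{enumerate}
\item Let $D_n$ be computed from $n$ iid draws from $P$. Then
\[
\sup_{P\text{ is TP}_2}\ \E\left|\frac{D_n^2}{4n}-m(P)\right|\le C\,n^{-1/5}\log(2n).
\]
\item Under Assumption \ref{as:mlr}, $\epsilon_\le=\eF$.
\item Suppose Assumptions \ref{as:mlr} and \ref{as:strata} hold, $G\le n$, and each stratum has probability at most $b/G$. Then
\[
\E(\eF-\widehat\epsilon)_+\le C_{\alpha,b}\big\{\kappa+(G/n)^{1/5}\log(2n)\big\}.
\]
\end{enumerate}
\end{theorem}

The first statement allows atoms, and densities that are unbounded, discontinuous or zero on part of the plane. For the third, suppose that $\Xb$ has a bounded density on a cube and that the conditional log density is uniformly Lipschitz in $\xb$. Cubic strata of side $n^{-1/(p+5)}$ then give an error of order $n^{-1/(p+5)}\log n$.

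Suppose that $\kappa\to0$ and $G/n\to0$. The test implied by Theorem \ref{thm:valid} then rejects each $\epsilon<\eF$ with probability tending to one. For $\epsilon\ge\eF$, Lemma \ref{lem:index} shows that the observed distribution belongs to the null, so no valid test has power above its level. The design sensitivity \citep{ros04} of \eqref{eq:bound} is therefore the largest possible.

\subsection{The Optimal Rate}
We now ask how close a valid bound can be to $\eF$. We omit covariates and take $(A,Y)\in[0,1]^2$. Call a statistic \emph{valid} if it is at least $m(P)$ with probability at least $1-\alpha$, for every $P$. Let $\mathcal P(B)$ be the class of TP$_2$ densities $e^\ell$ such that $\ell\in C^2([0,1]^2)$ and $\ell$ and its first and second partial derivatives are bounded by $B$.

For large $n$, let $K$ be the largest power of two not exceeding $(n/\log^3n)^{1/5}$, and let $N_{ij}$ be the counts in the regular $K\times K$ grid. Identify probability vectors $\mu,\nu\in\R^K$ with piecewise uniform laws on $[0,1]$, with CDFs $F_\mu,F_\nu$. For $U$ uniform, let $\gamma_{ij}$ be the probability that $(F_\mu^{-1}(U),F_\nu^{-1}(1-U))$ falls in cell $(i,j)$. Define
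\[
\widetilde m=\alpha^{-1/K^2}\ \max_{\mu,\nu}\prod_{\gamma_{ij}>0}\left(\frac{N_{ij}+1+K^2\gamma_{ij}}{n\mu_i\nu_j}\right)^{\gamma_{ij}} .
\]

\begin{theorem}[Optimal Rate]\label{thm:rate}
Let $\alpha<1/2$ and $B\ge2$. The following hold for large $n$, with constants depending only on $\alpha$ and $B$.
\begin{enumerate}
\item The statistic $\widetilde m$ is valid. For every $P\in\mathcal P(B)$, with probability at least $1-1/n$,
\[
\widetilde m\le m(P)+C(\log^3n/n)^{2/5}.
\]
\item There is a $P_0\in\mathcal P(B)$ under which every valid $\widehat m$ satisfies $\widehat m\ge m(P_0)+cn^{-2/5}$ with probability at least $3/4-\alpha$. This holds even if validity is required only at TP$_2$ laws.
\end{enumerate}
\end{theorem}

Thus, unlike the summary $\epsilon_0$ of \cite{bk}, $\eF$ does not in general admit valid bounds with $\sqrt n$ accuracy.

\section{Illustrations}\label{sec:ill}
The calculations for this section are in Appendix \ref{app:ill}.

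\subsection{Binary Treatment}
If $A\in\{0,1\}$, $Y$ is continuous given $\Xb$, and Assumption \ref{as:mlr} holds, then
\begin{align}\label{eq:binary}
\eF=1-\E\Big[\max_{t\in[-\infty,\infty]}\Big\{\sqrt{\Pb(A=0,Y>t\mid\Xb)}+\sqrt{\Pb(A=1,Y\le t\mid\Xb)}\Big\}^2\Big].
\end{align}
The values $t=\pm\infty$ correspond to declaring a whole arm confounded in that stratum.

\subsection{Gaussian Dose and Response}
If $P_\xb$ has a Gaussian copula with correlation $\rho\in(-1,1)$ for every $\xb$, then
\begin{align}\label{eq:gauss}
\eF=1-\sqrt{\frac{1-|\rho|}{1+|\rho|}} .
\end{align}
This number is known as the index of fit of a normal law to the model of independent normal variables \citep{rcl,knott}.

It is instructive to compare \eqref{eq:bound} with a test based on Kendall's $\tau$, without covariates. Under $H_F$, $\tau$ can be as large as $1-(1-\epsilon)^2$: place the confounded units on an increasing curve above and to the right of the others. The design sensitivity of such a test is therefore at most $1-\sqrt{1-\tau}$, where $\tau=(2/\pi)\arcsin\rho$. Table \ref{tab} gives some values. The ratio of the two rows tends to $\pi$ as $\rho\downarrow0$.

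\begin{table}[h]
\centering
\begin{tabular}{l|cccc}
$\rho$&0.1&0.3&0.5&0.7\\ \hline\hline
Kendall's $\tau$ (upper bound)&0.032&0.102&0.184&0.288\\
Longest decreasing subsequence&0.095&0.266&0.423&0.580\\ \hline
\end{tabular}
\caption{\label{tab}Design sensitivity under a Gaussian copula.}
\end{table}

Applying the analysis to $Y-\beta A$ tests the additive model $Y^a=Y^0+\beta a$. Suppose $(A,Y)$ is Gaussian given $\Xb$ with constant covariance and regression slope $\beta_0$. Let $\sigma_A^2=\mathrm{var}(A\mid\Xb)$ and $\sigma^2=\mathrm{var}(Y\mid A,\Xb)$. The sharp identified set for $\beta$ is
\begin{align}\label{eq:beta}
|\beta-\beta_0|\le\frac{\sigma}{\sigma_A}\,\frac{\epsilon(2-\epsilon)}{2(1-\epsilon)} .
\end{align}
It is bounded for every $\epsilon<1$, although both the outcome and the strength of confounding are unbounded.

\section{Discussion}
We have shown that, under a monotone likelihood ratio, the longest decreasing subsequence determines how many units must be confounded for a treatment to have no effect. The resulting bound needs no restriction on who these units are.

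Some questions remain. First, $D_n^2/(4n)$ fluctuates at order $n^{-1/3}$ under independence \citep{bdj}, so large samples are needed when $\eF$ is small. Its worst-case rate lies between $n^{-1/3}$ and $n^{-1/5}\log n$, and we have not determined it. Second, $\widetilde m$ is more accurate at smooth densities, but we have not given an efficient algorithm for it, and Theorem \ref{thm:rate} has a logarithmic gap. Lastly, without Assumption \ref{as:mlr} both bounds remain valid but may be conservative.

\appendix
\section{Proof of Lemma \ref{lem:index}}
Write $|Q|$ for the total mass of $Q$. Under \eqref{eq:model} and $H_F$, the measure
\begin{align}\label{eq:Qx}
Q_\xb=\Pb\{(A,Y)\in\cdot\,,\,S=1\mid\Xb=\xb\}
\end{align}
is a product measure below $P_\xb$. Hence $1-\epsilon\le\E\{m(P_\Xb)\}$.

Conversely, the product measures below $P_\xb$ form a tight, weakly closed, and therefore compact set. The graph of these sets is Borel and $Q\mapsto|Q|$ is continuous. So a maximizer $Q_\xb$ exists and can be chosen measurably in $\xb$ \citep{bp}. Given $(\Xb,A,Y)$, let $S=1$ with probability $(dQ_\Xb/dP_\Xb)(A,Y)$, and set $Y^a=Y$ for all $a$. Then $H_F$ holds, and so does \eqref{eq:model} with $\epsilon=1-\E\{m(P_\Xb)\}$. \qed

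\section{Proof of Theorem \ref{thm:id}}
The law $\widetilde P$ is obtained from $P$ by applying a Markov kernel to each coordinate separately, and the two quantile functions map it back. Both operations preserve product measures, masses and order, so $m(\widetilde P)=m(P)$. If $P$ has TP$_2$ density $p$ with marginal densities $p_A,p_Y$, then $\widetilde P$ has Lebesgue density $p(a,y)/\{p_A(a)p_Y(y)\}$ evaluated at the quantiles, which is TP$_2$. (Set it to zero where a marginal density is zero or infinite.) We may therefore assume $P=\widetilde P$.

For a rectangle $R$, let $M'(R)$ be the infimum of the masses of the product measures with atomless factors that dominate $P$ on $R$. Put $M(R)=\min\{M'(R),4P(R)\}$, so that $M(R)\ge P(R)$. The next lemma is the main step for both Theorem \ref{thm:id} and Theorem \ref{thm:sharp}. Its staircase construction is that of the dual variables in the northwest corner rule \citep{hoffman}.

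\begin{lemma}\label{lem:chain}
Let $P$ be TP$_2$ with uniform margins. For every chain of $K\ge2$ rectangles with sides at most $3/K$,
\[
\Big\{\sum_k\sqrt{M(R_k)}\Big\}^2\le m(P)+C\,\frac{\log K}{K}.
\]
\end{lemma}

\begin{proof}
Let $s_k=\sqrt{P(R_k)}$ and $\sigma=\sum_ks_k$. Integrating the TP$_2$ inequality gives
\[
s_k^2s_l^2\le P(I_k\times I_l')\,P(I_l\times I_k')\qquad\text{for all }k,l.
\]
Take square roots and sum over $l$. By Cauchy--Schwarz,
\begin{align}\label{eq:small}
s_k\sigma\le\sqrt{|I_k||I_k'|}\le3/K .
\end{align}
Summing the first inequality over $k$ also gives $\sigma\le1$.

Let $k_-$ and $k_+$ be the first and last indices with $s_k\ge K^{-2}$, and call $k$ \emph{inner} if $k_-<k<k_+$. We claim that there are a product measure $Q$ and numbers $\Delta_k\ge0$ with
\begin{align}\label{eq:sandwich}
Q\le P,\qquad P\le e^{\Delta_k}Q\text{ on }R_k\text{ for inner }k,\qquad\sum_{k\text{ inner}}\Delta_k\le8\log K .
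\end{align}
If there is no inner index, take $Q=0$. Otherwise it suffices to prove the claim when the density $p$ is a step function on a grid containing the corners of the chain. Indeed, the histograms of $P$ on such grids are TP$_2$, have uniform margins and have the same $s_k$. As the grid is refined, \eqref{eq:sandwich} passes to subsequential weak limits, because the boundaries of the $R_k$ are $P$-null.

\emph{Step 1: a region of bounded odds ratio.} Since $P(R_{k_-})P(R_{k_+})\ge K^{-8}$, there are $(a,d)\in R_{k_-}$ and $(b,c)\in R_{k_+}$ with
\[
p(a,d)p(b,c)>0,\qquad p(a,c)p(b,d)\le K^8\,p(a,d)p(b,c).
\]
Otherwise the integral of $p(a,c)p(b,d)$ would exceed one.

We show that $p>0$ on $\mathcal B=[a,b]\times[c,d]$. By TP$_2$, positivity at the upper left and lower right corners of a rectangle implies positivity at the other two. For $x\in[a,b]$, the uniform margins provide a $t$ with $p(x,t)>0$. If $t\le d$, pairing this point with $(a,d)$ gives $p(x,d)>0$. If $t>d$, pairing it with $(b,c)$ gives $p(x,c)>0$, and the first case applies. Symmetrically, $p(b,y)>0$ for $y\in[c,d]$. Pairing $(x,d)$ with $(b,y)$ gives $p(x,y)>0$.

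The mixed second difference of $\log p$ is a nonnegative, additive function of rectangles in $\mathcal B$. Let $\Delta_k$ be its value on $R_k$. Its value on $\mathcal B$ is at most $8\log K$, which gives the last part of \eqref{eq:sandwich}.

\emph{Step 2: the product measure.} Put $f(x_{k_-})=1$ and, for successive inner $k$, set
\[
g(y)=\frac{p(x_{k-1},y)}{f(x_{k-1})}\quad(y\in I_k'),\qquad f(x)=\frac{p(x,y_k)}{g(y_k)}\quad(x\in I_k).
\]
The definitions agree at shared endpoints. Set $f$ and $g$ to zero elsewhere, and let $Q$ have density $f(x)g(y)$.

The function $w=\log\{p/(fg)\}$ has the same mixed differences as $\log p$ and vanishes on the left and bottom edges of each inner $R_k$. Hence $0\le w\le\Delta_k$ on $R_k$. Now take $x\in I_k$ and $y\in I_l'$, with $k$ and $l$ inner.
\begin{itemize}
\item If $k>l$, the mixed difference on $[x_{k-1},x]\times[y_k,y]$ gives $w(x,y)\ge w(x_{k-1},y)$.
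\item If $k<l$, the mixed difference on $[x,x_k]\times[y,y_k]$ gives $w(x,y)\ge w(x_k,y)$.
\end{itemize}
Since $x_{k-1}\in I_{k-1}$ and $x_k\in I_{k+1}$, induction on $|k-l|$ yields $w\ge0$. This proves \eqref{eq:sandwich}.

\emph{Step 3: summation.} Let $d_k=\min(\Delta_k,1)$ for inner $k$ and $d_k=1$ otherwise. By \eqref{eq:sandwich} and the definition of $M$,
\[
\sqrt{Q(R_k)}\ge s_k(1-d_k),\qquad\sqrt{M(R_k)}\le s_k(1+d_k).
\]
Put $E=\sum_ks_kd_k$. Because $Q$ is a product, Cauchy--Schwarz gives
\[
0\le\sigma-E\le\sum_k\sqrt{Q(R_k)}\le\sqrt{|Q|}\le\sqrt{m(P)} .
\]
The indices with $s_k<K^{-2}$ contribute at most $1/K$ to $E$, so \eqref{eq:small} gives $\sigma E\le1/K+(3/K)(2+8\log K)$. The result follows from $(\sigma+E)^2=(\sigma-E)^2+4\sigma E$.
\end{proof}

Lemma \ref{lem:chain} gives the upper bound in Theorem \ref{thm:id}. For the lower bound, let $m(P)\,\mu\otimes\nu\le P$ with $m(P)>0$, so that $\mu$ and $\nu$ are atomless. Choose the corners successively so that
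\[
x_k+1-y_k=2k/K,\qquad\mu[0,x_k]=\nu[y_k,1].
\]
This is possible because $\mu[0,x]-\nu[y,1]$ is continuous on the segment of admissible next corners. It is nonpositive at one end, where $x=x_{k-1}$ or $y=0$, and nonnegative at the other, where $y=y_{k-1}$ or $x=1$. Then $\mu(I_k)=\nu(I_k')$, so $\sum_k\sqrt{P(R_k)}\ge\sqrt{m(P)}\sum_k\mu(I_k)=\sqrt{m(P)}$. \qed

\section{Technical Proofs}
\subsection{Proof of Theorem \ref{thm:valid}}
Call a finite measure on $\R^2$ \emph{antitone} if the conditional CDF of $Y$ given $A=a$ has a version $F_a(y)$ that is nondecreasing in $a$. Product measures are antitone. Under \eqref{eq:model} and $H_\le$, so is the measure \eqref{eq:Qx}, with $F_a(y)=\Pb(Y^a\le y\mid\Xb=\xb,S=1)$.

\begin{lemma}\label{lem:couple}
The longest decreasing subsequence of $k$ iid draws from an antitone law is bounded below by a function of the draws and their tie-breakers that is distributed as $L_k$.
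\end{lemma}

\begin{proof}
The variables $U_i=(1-\omega_i')F_{A_i}(Y_i-)+\omega_i'F_{A_i}(Y_i)$ are iid uniform and independent of the $(A_i,\omega_i)$. If $A_i\le A_j$ and $(Y_i,\omega_i')\le(Y_j,\omega_j')$ lexicographically, then $U_i\le U_j$. So a decreasing subsequence of the $U_i$, sorted by treatment, is also a decreasing subsequence of the outcomes.
\end{proof}

For the first statement, condition on all $(\Xb_i,S_i)$ and let $N_j$ count the unconfounded units in stratum $j$. Applying Lemma \ref{lem:couple} to these units gives independent variables $L^{(j)}\sim L_{N_j}$ with $D_j\ge L^{(j)}$, whatever the other units are. Each $\Lambda_{N_j}(L^{(j)})$ is stochastically at least uniform. Hence $-\sum_j\log\Lambda_{N_j}(D_j)$ is stochastically at most $\text{Gamma}(G,1)$, and $(N_j)_j$ is feasible in \eqref{eq:bound} with probability at least $1-\alpha$.

For the second statement, take a representation satisfying \eqref{eq:model} and $H_\le$ with $\epsilon>\epsilon_\le$. In each stratum choose $\xb_j$ such that $Q_{\xb_j}$ is antitone and $|Q_{\xb_j}|$ is at least the stratum average of $|Q_\Xb|$. By Assumption \ref{as:strata}, the law of $(A,Y)$ in the stratum dominates $e^{-\kappa}Q_{\xb_j}$. Let $S'$ indicate this mixture component. Then $\Pb(S'=0)\le1-e^{-\kappa}(1-\epsilon)\le\epsilon+\kappa$. Apply the preceding argument to $S'$ and the stratum labels, bound $n^{-1}\sum_i(1-S_i')$ by Hoeffding's inequality, and let $\epsilon\downarrow\epsilon_\le$. \qed

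\subsection{Proof of Theorem \ref{thm:sharp}}
We use two known tail bounds.

\emph{Lower tail.} A median $M_k$ of $L_k$ satisfies $M_k=2\sqrt k+O(k^{1/6})$ \citep{bdj} and $\Pb(L_k\le M_k-u)\le2e^{-u^2/(4M_k)}$ \citep[Section 7.1]{tal}. Therefore, for $l\ge0$ and $w=-\log\Lambda_k(l)$, we have $l\ge2\sqrt k-Ck^{1/4}(1+\sqrt w)$, and so
\begin{align}\label{eq:lower}
k\le l^2/4+Ck^{3/4}(1+\sqrt w).
\end{align}

\emph{Upper tail.} Let $L(t)$ be the length of the longest decreasing subsequence of a unit-rate Poisson process on $[0,t]^2$. For $x\ge2$, \cite{sep} shows that
\[
-t^{-1}\log\Pb\{L(t)\ge xt\}\to I(x)=2x\,\mathrm{arccosh}(x/2)-2\sqrt{x^2-4}.
\]
Concatenation gives $\Pb\{L(kt)\ge xkt\}\ge\Pb\{L(t)\ge xt\}^k$, so $\Pb\{L(t)\ge xt\}\le e^{-tI(x)}$ for every $t>0$. Since $I(2+u)\gtrsim\min(u^{3/2},u)$, for $s\ge1$ we obtain
\begin{align}\label{eq:upper}
\Pb\{L(t)>2t+C(t^{1/3}+1)s\}\le e^{-s}.
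\end{align}

\begin{lemma}\label{lem:lds}
Let $P$ be TP$_2$ and let $P'\le e^\kappa P$ be a probability measure, with $\kappa\in[0,1]$. For $n$ iid draws from $P'$,
\[
\E\{D_n^2/(4n)\}\le e^\kappa m(P)+Cn^{-1/5}\log(2n).
\]
\end{lemma}

\begin{proof}
We may take $n$ large. Applying the transformation \eqref{eq:jitter} for $P$ to both laws, we may assume that $P$ has uniform margins. Consider a Poisson process of intensity $\lambda P$, where $\lambda=e^\kappa(n+n^{3/4})$. By thinning, it can be coupled to contain the sample, except with probability $e^{-c\sqrt n}$. Let $D(R)$ be the length of its longest decreasing subsequence in a rectangle $R$.

\emph{Step 1: one rectangle.} We claim that, for $s\ge1$, with probability at least $1-e^{-s}$,
\begin{align}\label{eq:rect}
D(R)\le2\sqrt{\lambda M(R)}+C\big[\{\lambda P(R)\}^{1/6}+1\big]s .
\end{align}
If $M'(R)<4P(R)$, dominate the process on $R$ by one with product intensity, make that intensity uniform by monotone changes of the coordinates, and apply \eqref{eq:upper}.

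Otherwise $M(R)=4P(R)$. Among the $k!$ pairings of $k$ abscissas with $k$ ordinates, the decreasing one has the smallest product of densities, since by TP$_2$ swapping a concordant pair cannot increase the product. The expected number of decreasing $k$-subsets in $R$ is therefore at most $\{\lambda P(R)\}^k/(k!)^2$. This is at most $2^{-k}$ for $k\ge4\sqrt{\lambda P(R)}$, which gives \eqref{eq:rect}.

\emph{Step 2: all chains.} Take the grid of spacing $1/\lceil\lambda^4\rceil$. With probability $1-O(\lambda^{-2})$, inequality \eqref{eq:rect} holds with $s=18\log\lambda$ for all $O(\lambda^{16})$ grid rectangles, and each row and column of the grid contains at most one point. We work on this event.

Let $K=\lceil\lambda^{1/5}\rceil$. A decreasing subsequence lies on a monotone curve from $(0,1)$ to $(1,0)$. Cut the curve where $x+1-y=2k/K$, and round the cut points down to the grid. The resulting chain has sides at most $3/K$. It covers all points of the subsequence outside the rows and columns of the cut points, so it misses at most $2(K+1)$ of them.

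Since $\sum_k\sqrt{P(R_k)}\le1$, as shown after \eqref{eq:small}, H\"older's inequality gives $\sum_kP(R_k)^{1/6}\le K^{2/3}$. Summing \eqref{eq:rect} and applying Lemma \ref{lem:chain},
\[
\frac{D([0,1]^2)}{2\sqrt\lambda}\le\Big\{m(P)+C\frac{\log K}K\Big\}^{1/2}+C\big(K^{2/3}\lambda^{-1/3}+K\lambda^{-1/2}\big)\log\lambda .
\]
Thus $D_n^2/(4\lambda)\le m(P)+C\lambda^{-1/5}\log\lambda$, except with probability $O(n^{-2})$. On the exceptional event we use $D_n\le n$.
\end{proof}

\emph{Statements 1 and 2.} Let $Q\le P$ be antitone. By Lemma \ref{lem:couple}, $D_n\ge L_N$ in a coupling with $N\sim\text{Bin}(n,|Q|)$. Apply \eqref{eq:lower} with $k=N$ and $l=L_N$. Here $\E w\le1$, and $\E\big|N-n|Q|\big|\le\sqrt n$, so
\begin{align}\label{eq:below}
\E\{|Q|-D_n^2/(4n)\}_+\lesssim n^{-1/4}.
\end{align}
Take $Q$ to be a product of mass $m(P)$ and put $Z=D_n^2/(4n)-m(P)$. Lemma \ref{lem:lds} bounds $\E Z$ from above and \eqref{eq:below} bounds $\E Z_-$. Statement 1 follows from $\E|Z|=\E Z+2\E Z_-$.

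Letting $n\to\infty$ in \eqref{eq:below} now shows that every antitone $Q$ below a TP$_2$ law $P$ has $|Q|\le m(P)$. Applied to \eqref{eq:Qx}, this gives $\epsilon_\le\ge\eF$, and hence Statement 2.

\emph{Statement 3.} In each stratum choose $\xb_j$ with $m(P_{\xb_j})$ at most the stratum average of $m(P_\Xb)$. The law of $(A,Y)$ in the stratum is at most $e^\kappa P_{\xb_j}$. Lemma \ref{lem:lds}, applied given the $n_j$, yields
\[
\E\sum_jD_j^2/4\le e^\kappa n(1-\eF)+CG^{1/5}n^{4/5}\log(2n).
\]
By \eqref{eq:lower} and Cauchy--Schwarz, every vector feasible in \eqref{eq:bound} satisfies
\[
\sum_jk_j\le\sum_jD_j^2/4+C\Big(\sum_jn_j^{3/2}\Big)^{1/2}(G+c_\alpha)^{1/2}.
\]
We have $c_\alpha\le G/\alpha$ and $\E n_j^{3/2}\lesssim(bn/G)^{3/2}$. So the last term has expectation at most $C_{\alpha,b}\,n(G/n)^{1/4}$.

To pass to the positive part, let $m_j$ be the stratum average of $m(P_\Xb)$ and put $Z_j=D_j^2/4-n_jm_j$. By Assumption \ref{as:strata}, the stratum law dominates a product of mass $e^{-\kappa}m_j$. So \eqref{eq:below} gives $\sum_j\E(Z_j)_-\lesssim n\{\kappa+(G/n)^{1/4}\}$. Together with the bound above on $\sum_j\E Z_j$, this gives
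\[
\sum_j\E(Z_j)_+\lesssim n\{\kappa+(G/n)^{1/5}\log(2n)\}.
\]
Finally, $\E|\sum_jn_jm_j-n(1-\eF)|\le\sqrt n$. Combining these bounds proves Statement 3. \qed

\subsection{Proof of Theorem \ref{thm:rate}}
Write $m=m(P)$ and $h=1/K$, and let $p_{ij}$ be the cell probabilities.

\subsubsection{Validity}
For $N\sim\text{Bin}(n,p)$ and an integer $k\ge1$,
\[
\E\frac{p^k(n+1)\cdots(n+k)}{(N+1)\cdots(N+k)}=\Pb\{\text{Bin}(n+k,p)\ge k\}\le1 .
\]
Taking $k=\lceil s\rceil$ and using Jensen's inequality gives $\E\{np/(N+1+s)\}^s\le1$ for $s>0$. Multinomial counts are negatively associated \citep{na}. So the expectation of a product of nonnegative, nonincreasing functions of distinct counts is at most the product of their expectations.

Suppose $m>0$, and let $\mu,\nu$ be the normalized cell masses of an optimal product measure, so that $p_{ij}\ge m\mu_i\nu_j$. Use the exponents $s_{ij}=K^2\gamma_{ij}$. By Markov's inequality, with probability at least $1-\alpha$,
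\[
\prod_{\gamma_{ij}>0}\{(N_{ij}+1+s_{ij})/(np_{ij})\}^{\gamma_{ij}}\ge\alpha^{1/K^2}.
\]
On this event $\widetilde m\ge m$.

\subsubsection{Upper Bound}
Let $P\in\mathcal P(B)$. Constants may now depend on $\alpha$ and $B$. The logarithm of the product in $\widetilde m$ is continuous in $\theta=(\mu,\nu)$, so we may restrict to strictly positive vectors. We will use
\begin{align}\label{eq:K}
K\sqrt{\log^3n/n}\le h^{3/2}.
\end{align}

\emph{Step 1: a product measure for each $\theta$.} The curve $F_\mu(x)+F_\nu(y)=1$ is the graph of a piecewise linear, decreasing bijection $T$ of $[0,1]$. Define
\[
u(x)=\ell(0,1)+\int_0^x\ell_x(s,T(s))\,ds,\qquad v(y)=-\int_y^1\ell_y(T^{-1}(t),t)\,dt .
\]
Then $w=\ell-u-v$ vanishes on the curve, and
\[
w(x,y)=\int_{T^{-1}(y)}^x\int_{T(s)}^y\ell_{xy}(s,t)\,dt\,ds\ge0 .
\]
So $e^{u(x)+v(y)}$ is the density of a product measure below $P$, and its mass is at most $m$. Let $f$ and $g$ be the normalized cell masses of $e^u$ and $e^v$. Their entries are of order $h$. Put
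\[
\xi^2=\xi(\theta)^2=\KL(\mu\|f)+\KL(\nu\|g).
\]
Since $(\sqrt{\mu_i}-\sqrt{f_i})^2\le\KL(\mu\|f)$, and likewise for $\nu$,
\begin{align}\label{eq:sup}
\|\gamma\|_\infty\le\|\mu\|_\infty+\|\nu\|_\infty\lesssim h+\xi^2 .
\end{align}

Let $a_i$ be the length of the image of column $i$ under $T$, and $b_j$ the length of the preimage of row $j$, so that $\sum a_i=\sum b_j=1$. Suppose $\gamma_{ij}>0$, so that the curve meets cell $(i,j)$, and let $(x,y)$ lie in this cell. The part of the integration region for $w(x,y)$ in column $i$ has area at most $h(h+a_i)$. The rest lies in row $j$, over the preimage of that row, and has area at most $hb_j$. Hence $w\le Bh(h+a_i+b_j)$ on the cell. Averaging with weights $\gamma_{ij}$ and using \eqref{eq:sup},
\[
\sum\gamma_{ij}\log\frac{p_{ij}}{\mu_i\nu_j}\le\log m-\xi^2+Ch(h+\xi^2).
\]

Let $\zeta_{ij}=N_{ij}/(np_{ij})-1$. Since $p_{ij}\gtrsim h^2$ and $n\ge K^5$, \eqref{eq:sup} also gives $\sum\gamma_{ij}(1+K^2\gamma_{ij})/(np_{ij})\lesssim h(h+\xi^2)$. Using $\log(1+t)\le t$, we conclude that, for large $n$,
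\begin{align}\label{eq:basic}
\log\widetilde m\le\log m+Ch^2+\sup_\theta\{\langle\gamma,\zeta\rangle-\xi^2/2\}.
\end{align}

\emph{Step 2: the nearly optimal $\theta$ form a small set.} Fix $r\in[h,2\sqrt h]$ and let $\Theta_r=\{\theta:\xi\le r\}$, a nonrandom set. For $\theta,\theta'\in\Theta_r$, put
\[
V=\|\mu-\mu'\|_1+\|\nu-\nu'\|_1,\qquad W=\int_0^1\big(|F_\mu-F_{\mu'}|+|F_\nu-F_{\nu'}|\big).
\]
We first show that
\begin{align}\label{eq:reverse}
V\lesssim r+W .
\end{align}
Let $\Omega$ be the region between the two curves. By their definitions, $u$ and $v$ change by at most $B\,\text{area}(\Omega)$ when $\theta$ is replaced by $\theta'$. Pinsker's inequality then gives $V\lesssim r+\text{area}(\Omega)$. Since the entries of $f$ and $g$ are of order $h$, it also gives $\text{area}(\Omega)\lesssim(\mu\otimes\nu)(\Omega)+r$. On $\Omega$,
\[
|F_\mu(x)+F_\nu(y)-1|\le2\max\{|F_\mu-F_{\mu'}|(x),\ |F_\nu-F_{\nu'}|(y)\}.
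\]
Under $\mu\otimes\nu$, the variables $F_\mu(x)$ and $F_\nu(y)$ are independent and uniform. Therefore
\[
(\mu\otimes\nu)(\Omega)\le4\int|F_\mu-F_{\mu'}|\,d\mu+4\int|F_\nu-F_{\nu'}|\,d\nu\lesssim W+r,
\]
which proves \eqref{eq:reverse}.

Let $q\le K$ be a power of two. If the CDFs of $\theta$ and $\theta'$ differ by at most $r/q$ at all multiples of $1/q$, then $W\le(2r+V)/q$. By \eqref{eq:reverse}, this implies $W\lesssim r/q$ once $q\ge q_0$, for a constant power of two $q_0$. Classify the elements of $\Theta_r$ by these $2q$ CDF values, in bins of length $r/q$, and choose one element from each class. For $q_0\le q\le K$, this gives a net in $\Theta_r$ of $W$-radius $Cr/q$ and size at most $\exp(Cq\log n)$.

\emph{Step 3: chaining.} Generating $\gamma$ and $\gamma'$ from the same $U$ shows that
\[
\|\gamma-\gamma'\|_1\le2\sum_{i=1}^K\big(|F_\mu-F_{\mu'}|+|F_\nu-F_{\nu'}|\big)(ih)\lesssim KW,
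\]
because the CDFs are linear between grid points. On $\Theta_r$, \eqref{eq:sup} gives $\|\gamma\|_\infty\lesssim h$. Hence $\|\gamma-\gamma'\|_2^2\lesssim W$ and $\|\gamma\|_2^2\lesssim h\le r$.

For a fixed array $z$ with $\|z\|_\infty\lesssim h$, Bernstein's inequality gives, with probability at least $1-2e^{-s}$,
\[
|\langle z,\zeta\rangle|\lesssim K\|z\|_2\sqrt{s/n}+Ks/n .
\]
It also gives $\|\zeta\|_\infty\lesssim K\sqrt{\log n/n}$ with probability at least $1-n^{-2}$.

Approximate $\theta\in\Theta_r$ in the nets for $q=q_0,2q_0,\dots,K$. This writes $\gamma$ as a first term, $O(\log K)$ increments and a remainder. The term at level $q$ has $\|z\|_2^2\lesssim r/q$ and takes at most $\exp(Cq\log n)$ values. With $s=C'q\log n$, a union bound and \eqref{eq:K} show that each level contributes $O(K\sqrt{r\log n/n})$. The remainder has $\ell_1$ norm $O(r)$, so it satisfies the same bound. Summing over the levels and using \eqref{eq:K}, with probability at least $1-1/n$,
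\[
\|\zeta\|_\infty\lesssim h^{3/2},\qquad\sup_{\Theta_r}\langle\gamma,\zeta\rangle\lesssim h^{3/2}\sqrt r\quad\text{for all dyadic }r\in[h,2\sqrt h].
\]
If $\xi^2>h$, the first bound makes the expression in braces in \eqref{eq:basic} negative for large $n$. If $\xi^2\le h$, the second bound shows that it is at most
\[
Ch^{3/2}\sqrt{\max(\xi,h)}-\xi^2/2\lesssim h^2 .
\]
Thus $\widetilde m\le m+Ch^2$, as claimed.

\subsubsection{Lower Bound}
\begin{lemma}\label{lem:pl}
Let $I$ be an interval symmetric about zero. Let $P$ have density $c\exp\{-a(x-y)^2-b(x+y)^2\}$ on $I^2$, with $a\ge b\ge0$. Then $m(P)$ is the integral over $I^2$ of $p_*(x,y)=c\exp\{-2a(x^2+y^2)\}$.
\end{lemma}

\begin{proof}
The product $p_*$ lies below the density. Suppose that $f(x)g(y)$ does so almost everywhere. After setting $f$ and $g$ to zero outside their Lebesgue points in the interior of $I$, it does so everywhere. Then $\sqrt{f(x)g(-y)}\le H\{(x+y)/2\}$, where $H(t)=\sqrt c\,e^{-2at^2}\mathbf 1_I(t)$. The Pr\'ekopa--Leindler inequality gives $\int f\int g\le(\int H)^2=\iint p_*$.
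\end{proof}

Translate the square to $[-1/2,1/2]^2$, and let $P_0$ be the law in Lemma \ref{lem:pl} with $a=1$ and $b=0$. Its density is $p_0=p_*e^{(x+y)^2}$, and $P_0\in\mathcal P(2)$. For small $\delta>0$, let $P_1$ have density
\[
p_1=Z^{-1}\max\{p_0,(1+\delta)p_*\}=Z^{-1}p_*\exp\big[\max\{(x+y)^2,\log(1+\delta)\}\big].
\]
This is TP$_2$, because the exponent is a convex function of $x+y$.

The ratio $Zp_1/p_0$ lies in $[1,1+\delta]$ and equals one outside the strip $|x+y|\le\sqrt\delta$. Hence $Z=1+O(\delta^{3/2})$ and $\chi^2(P_1,P_0)\lesssim\delta^{5/2}$. By Lemma \ref{lem:pl},
\[
m(P_1)\ge(1+\delta)m(P_0)/Z\ge(1+\delta/2)\,m(P_0).
\]
Take $\delta=c'n^{-2/5}$, with $c'$ so small that $P_0^n$ and $P_1^n$ are within $1/4$ in total variation. A statistic valid at $P_1$ is then at least $m(P_1)$ with $P_0^n$-probability at least $3/4-\alpha$. \qed

\section{Calculations for Section \ref{sec:ill}}\label{app:ill}
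For \eqref{eq:binary}, fix $\xb$ and let $\sigma(t)$ be the sum of square roots. If $m\,\mu\otimes\nu\le P_\xb$ with $m>0$, then $\nu$ is atomless. Choosing $t$ with $\nu(t,\infty)=\mu\{0\}$ gives $\sigma(t)\ge\sqrt m$.

Conversely, fix $t$. The two events in \eqref{eq:binary} correspond to a chain of two rectangles, on each of which $\widetilde P_\xb$ is a product measure. Subdivide each rectangle by the construction at the end of Appendix B, with a number of pieces proportional to its perimeter, rounded up. This leaves the sum of square roots unchanged, and gives chains of arbitrarily large length $K$ with sides at most $3/K$. Lemma \ref{lem:chain} then gives $\sigma(t)^2\le m(P_\xb)$.

For \eqref{eq:gauss}, $m$ is unchanged by strictly monotone maps of either coordinate, so we may take standard normal margins and $\rho\ge0$. Apply Lemma \ref{lem:pl} with $I=\R$, $a=\{4(1-\rho)\}^{-1}$, $b=\{4(1+\rho)\}^{-1}$ and $c=(2\pi\sqrt{1-\rho^2})^{-1}$. It gives $m=\sqrt{(1-\rho)/(1+\rho)}$.

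For \eqref{eq:beta}, let $\rho_\beta$ be the conditional correlation of $A$ and $Y-\beta A$, and let $m_\beta$ be the corresponding value of $m$. Then
\[
\frac{\sigma_A|\beta-\beta_0|}{\sigma}=\frac{|\rho_\beta|}{\sqrt{1-\rho_\beta^2}}=\frac{m_\beta^{-1}-m_\beta}{2}.
\]
By Lemma \ref{lem:index} applied to $Y-\beta A$, the value $\beta$ is compatible with \eqref{eq:model} exactly when $m_\beta\ge1-\epsilon$, which is \eqref{eq:beta}.

\end{document}
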